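# The Range of Struck Selection's Advantage in Excluding Extreme Jurors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moro and Van der Linden show that the Struck procedure seats fewer extreme jurors than Strike and Replace when the threshold defining an extreme juror is low enough. They leave the threshold and the size of the advantage undetermined. Let $n$ be the panel size and $p$ the plaintiff's number of challenges. Fix any continuous distribution of conviction probabilities, any $x$ and any $\varepsilon>0$. We prove that in large panels Struck is exponentially less likely to seat $x$ or more extreme jurors, at every positive quantile up to $p/n-\varepsilon$. If the jury is a vanishing share of the panel, the ranking reverses beyond $p/n+\varepsilon$. If the jury is a nonvanishing share and the density is positive and locally Lipschitz, Strike and Replace seats a number of jurors proportional to $n$ below any fixed positive quantile, with probability tending to one. For densities bounded away from zero and infinity, we give explicit thresholds at every panel size. At no panel size does one quantile work for all distributions.

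## 1 Introduction

Courts allow peremptory challenges so that each party can remove the prospective jurors it finds most hostile. Under the Struck procedure (*STR*), the parties see the whole panel before challenging anyone. Under Strike and Replace (*REP*), they decide on each juror before seeing the next.

Moro and Van der Linden (2024), henceforth MV, compare the two procedures in equilibrium. They call a juror extreme if her probability of voting to convict is at most a threshold $c$. Their Proposition 1 shows that, for all sufficiently small $c$, *STR* is less likely than *REP* to seat $x$ or more extreme jurors. The proof lets $c$ tend to zero. MV point out that it identifies neither how small $c$ must be nor how large the difference is, and they study both questions by simulation.

This paper addresses the two questions analytically. Section 2 recalls the model and Section 3 solves an example. Section 4 contains the main results. For any fixed continuous distribution and fixed $x$, MV's ranking extends in large panels to within any fixed margin of the quantile $p/n$, the plaintiff's challenges as a share of the panel. The ratio of the two probabilities is then exponential in $n$. When the jury is small relative to the panel, $p/n$ is asymptotically the exact boundary.

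When the jury is a nonvanishing share of the panel and the density is positive and locally Lipschitz, the separation is as large as possible. At a fixed positive quantile below the limit of $p/n$, the probability of seating an extreme juror tends to zero under *STR* and to one under *REP*. We also give explicit thresholds at every panel size for densities bounded above and below, and show that some dependence on the distribution is unavoidable. Section 5 applies the results to minorities whose population share does not vanish.

### Related Literature

The equilibrium of *REP* is due to Brams and Davis (1978). Roth, Kadane and DeGroot (1977) analyze a more general sequential game. Flanagan (2015) compares *STR* with random selection and observes that unanimity makes the defendant the more conservative party in sequential selection. Cohen et al. (2026) and Takatsuji (2026) design alternative procedures with representativeness guarantees. To our knowledge, MV's Proposition 1 is the strongest existing comparison of extreme jurors under *STR* and *REP*.

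With a single seat, the thresholds of *REP* obey the sequential assignment recursion of Derman, Lieberman and Ross (1972), whose limiting behavior is studied by Albright and Derman (1972). Our Lemma 2 is a counterpart of that limit for several seats and a multiplicative payoff. Like MV, we bound *REP* from below using plays in which challenges are spent early. The barrier arguments in the appendix adapt the comparison method for monotone schemes (Barles and Souganidis, 1991). The last step of the proof of Proposition 2 is a standard fluid approximation (Darling and Norris, 2008).

## 2 Model

A plaintiff $P$ and a defendant $D$ hold $p\ge1$ and $d\ge1$ challenges. A jury of $j\ge1$ members is selected from a panel of $n=j+d+p$. The jurors' conviction probabilities $c_i$ are independent copies of a random variable $C\in[0,1]$ with continuous c.d.f. $F$. When there is a density, we call it $f$. The plaintiff maximizes, and the defendant minimizes, the expected product of the seated jurors' $c_i$.

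Let $\mathbb T_M(x;c)$ be the probability that procedure $M$ seats at least $x$ jurors with $c_i\le c$. Under *STR*, the $p$ lowest and $d$ highest panel members are removed. Hence, for $1\le x\le j$,

$$\mathbb T_{STR}(x;c)=\mathbb P[Bi(n,F(c))\ge p+x].\tag{1}$$

Under *REP*, a **state** $s=(\kappa,\delta,\pi)$ lists the seats to be filled and the challenges left to $D$ and $P$. We write $|s|=\kappa+\delta+\pi$. The states reached after a challenge by $P$, a seating, and a challenge by $D$ are $s_P$, $s_J$ and $s_D$. The value of the game is $V(s)$, with $V=1$ when $\kappa=0$.

Brams and Davis (1978) show that, whichever party decides first, $P$ challenges jurors below $\alpha(s)$ and $D$ challenges jurors above $\beta(s)$, where

$$\alpha(s)=\frac{V(s_P)}{V(s_J)},\qquad \beta(s)=\frac{V(s_D)}{V(s_J)},\qquad V(s)=V(s_J)\;\mathbb E\,[C]_{\alpha(s)}^{\beta(s)}.\tag{2}$$

Here $[u]_a^b=\min\{\max\{u,a\},b\}$. We set $\alpha=0$ if $\pi=0$ and $\beta=1$ if $\delta=0$.

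Proposition 1 of MV states that, if the support of $C$ starts at $0$, then for every $x\in\{1,\dots,j\}$ there is $\underline c>0$ such that

$$\mathbb T_{STR}(x;c)<\mathbb T_{REP}(x;c)\tag{3}$$

for all $c\in(0,\underline c)$.

## 3 How far the ranking extends: An illustrative example

Let $j=d=p=1$ and $C\sim U[0,1]$. The first-round thresholds of *REP* are $3/8$ and $5/8$. After one challenge, the other party uses threshold $1/2$. For $c\le3/8$,

$$\mathbb T_{REP}(1;c)=\tfrac38\cdot\tfrac{3c}2+\tfrac38\cdot\tfrac c2=\tfrac{3c}4,\qquad \mathbb T_{STR}(1;c)=3c^2-2c^3 .$$

Thus (3) first fails at $c=(3-\sqrt3)/4\approx0.32$, which is close to $p/n=1/3$.

The quantile $p/n$ is a natural candidate in general. Below it, the plaintiff under *STR* typically has enough challenges for every extreme juror in the panel. Under *REP*, his challenges may be gone before the last seats are filled.

## 4 Exclusion of extremes

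Let $I(u,q)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$. Our first result requires only that $F$ be continuous, so it allows polarized populations and gaps in the support.

**Proposition 1.** *For every continuous $F$ and every $\varepsilon\in(0,1)$, there is $\eta>0$ such that the following hold for all $j,d,p$ and all $1\le x\le\min\{j,\eta n\}$.*

*(a) If $0<F(c)\le p/n-\varepsilon$, then, with $I=I(p/n,F(c))\ge2\varepsilon^2$,*
$$\mathbb T_{STR}(x;c)\le e^{-nI}\qquad\text{and}\qquad\mathbb T_{REP}(x;c)\ge e^{-\varepsilon nI}.$$
*In particular, (3) holds.*

*(b) If $j\le\eta n$ and $p/n+\varepsilon\le F(c)<1$, then $\mathbb T_{STR}(x;c)>\mathbb T_{REP}(x;c)$.*

Proofs are in the appendix. Part (a) also holds for jurors above $c$, with $1-F(c)$ and $d$ in place of $F(c)$ and $p$. The constant $\eta$ depends on $F$ and $\varepsilon$, and the statement has content once $n\ge1/\eta$.

For fixed $x$, the best threshold in MV's proposition therefore satisfies $F(\underline c)\ge p/n-o(1)$ as $n\to\infty$. If also $j=o(n)$, then $F(\underline c)=p/n+o(1)$.

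The reason is that, when few seats and many challenges remain, the parties agree on only a narrow band of jurors. The last $x$ seats then stay empty until almost all challenges are spent, with a probability that is not exponentially small. Under *STR*, seating an extreme juror requires a large deviation in the composition of the panel.

When the jury is a substantial share of the panel, much more is true.

**Proposition 2.** *Suppose $f$ is positive and locally Lipschitz on $(0,1)$, and let $\varepsilon\in(0,1/2)$. There are $\eta>0$ and $n_0$ such that the following hold whenever $n\ge n_0$ and $j\ge\varepsilon n$.*

*(a) If $F(c)\ge\varepsilon$, then $\mathbb T_{REP}(\lceil\eta n\rceil;c)\ge1-e^{-\eta n}$.*

*(b) If also $p\ge\varepsilon n$, then (3) holds for all $1\le x\le\eta n$ and all $c$ with $0<F(c)\le p/n+\eta$.*

The assumption covers every finite mixture of beta distributions. Suppose $j/n$ and $p/n$ have positive limits, and fix $x$ and $c$. By (1) and part (a),

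$$\mathbb T_{REP}(x;c)-\mathbb T_{STR}(x;c)\longrightarrow\begin{cases}1&\text{if }0<F(c)<\lim p/n,\\0&\text{if }F(c)>\lim p/n.\end{cases}$$

The intuition comes from unanimity. Plays in which many low jurors appear contribute little to the expected product, so both parties give them little weight. The plaintiff consequently spends his challenges faster than in proportion to the rounds remaining. His threshold drifts toward zero while a positive fraction of the seats is still empty. This mechanism is specific to the lower tail, and we claim no mirror image of Proposition 2.

The next result is explicit and applies at every panel size.

**Proposition 3.** *Suppose $0<f_0\le f\le\Lambda f_0$ on $[0,1]$. Let $k=2\Lambda^2$, $U\sim Beta(1,p)$ and $B=\prod_{i=1}^p(1+kx/i)$. For all $j,d,p$, all $1\le x\le j$ and all $c\in(0,1)$,*
$$\mathbb T_{REP}(x;c)\ \ge\ \mathbb P\big[Bi(j,F(c)U^k)\ge x\big]\ \ge\ F(c)^x/B.$$
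*Moreover, (3) holds whenever*
$$F(c)<\Big[B\binom n{p+x}\Big]^{-1/p}\qquad\text{or}\qquad F(c)\le\frac{p-2\Lambda\sqrt{xp\log n}}{n}.$$

For illustration, take $j=12$, $d=p=6$ and $C\sim U[0,1]$. For $c\le0.14$, the first bound gives
$$\mathbb T_{REP}(1;c)\ge12c\,\mathbb EU^2-66c^2\,\mathbb EU^4=\tfrac37c-\tfrac{11}{35}c^2\ge0.38c.$$
On this range $\mathbb T_{STR}(1;c)$ is convex, and it is below $0.042$ at $c=0.14$. It is therefore at most $0.3c$. So (3) holds for $x=1$ through the 14th percentile.

The dependence on $F$ in these results cannot be removed.

**Proposition 4.** *For every $j,d,p$ and every $q\in(0,1)$, there are a distribution with a smooth positive density and a threshold $c$ with $F(c)=q$ such that $\mathbb T_{STR}(x;c)>\mathbb T_{REP}(x;c)$ for all $1\le x\le j$.*

The June 2022 version of MV remarks that a reversal is possible at any percentile when both $F$ and $(j,d,p)$ may be chosen. Proposition 4 proves this for every given $(j,d,p)$. In the construction, the defendant saves one challenge for a rare and very hostile type. *REP* then effectively draws from a smaller panel.

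## 5 Representation of minorities

Suppose a minority makes up a share $r>0$ of the population. Let $\mathbb A_M(x)$ be the probability that $M$ seats at least $x$ of its members. Proposition 3 of MV ranks the procedures at a fixed panel size as $r$ and the overlap between groups vanish. In large panels, $r$ can be held fixed.

**Proposition 5.** *Let $F$ be continuous and $\varepsilon\in(0,1)$. Suppose every minority juror has $c_i\le\bar c$. There is $\eta>0$, depending only on $F$, $\varepsilon$ and $r$, such that*
$$\mathbb A_{REP}(x)\ge e^{\varepsilon^2n}\,\mathbb A_{STR}(x)$$
*whenever $F(\bar c)\le p/n-\varepsilon$ and $1\le x\le\min\{j,\eta n\}$.*

If all majority jurors lie above $\bar c$, then $F(\bar c)=r$ and $\mathbb A_M(x)=\mathbb T_M(x;\bar c)$. In that case Propositions 1–3 apply directly, under their respective assumptions. In particular, for a fixed jury size and many challenges, the minority share at which the ranking switches is asymptotically $p/n$.

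## 6 Conclusion

For a fixed continuous distribution and fixed $x$, the advantage of *STR* in large panels extends essentially to the quantile $p/n$. This boundary is asymptotically exact when the jury is small relative to the panel. When the jury and the plaintiff's challenges are both nonvanishing shares, and the density is positive and locally Lipschitz, the ranking extends strictly beyond $p/n$. However, the difference in probabilities falls from one to zero there.

We have not located the exact crossing point in this second regime. We also do not know whether Proposition 2 holds for every continuous distribution.

## A Appendix

### A.1 Preliminary technical results

For a state $s$, write
$$y=\pi/|s|,\qquad z=\kappa/|s|,\qquad \sigma=F(\beta)-F(\alpha),\qquad\rho=\beta/\alpha.$$
Thus $\sigma$ is the probability that the next juror is seated.

An extra challenge never hurts its holder, and an extra seat never raises the value. Hence $V(s_P)\le V(s)\le V(s_D)$ and $V(s)\le V(s_J)$. Together with Lemma 1 at $t=1$, this gives $0\le\alpha\le\beta\le1$.

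#### Thresholds when few seats remain

**Lemma 1.** *Let $\kappa\ge1$, $N=|s|-1$ and $t\in[0,1]$. Then*
$$V(s_J)(t-\alpha(s))\le\mathbb P[Bi(N,F(t))\ge\pi],\qquad V(s_J)(\beta(s)-t)\le\mathbb P[Bi(N,1-F(t))\ge\delta].$$

*Proof.* The first inequality is trivial if $\pi=0$. Otherwise its left side is $tV(s_J)-V(s_P)$. Play game 1 from $s_P$ and game 2 from $s_J$ on the same $N$ draws, with $D$ deciding first in each round.

The defendant plays optimally in game 1 and copies these moves in game 2. The plaintiff plays optimally in game 2 and copies in game 1, with one exception. The first time he challenges a juror above $t$ in game 2, he accepts that juror in game 1. The two games are then in the same state and remain so. If game 2 ends before the exception occurs, he completes game 1 by challenging exactly the jurors with $c_i\le t$. If an instruction is infeasible, copying is replaced by arbitrary play.

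Suppose fewer than $\pi$ draws are at most $t$. Then the instructions are feasible, and jury 1 consists of jury 2 and one juror above $t$. The two products therefore satisfy
$$t\Pi_2-\Pi_1\le\mathbf 1\{\text{at least $\pi$ draws are at most $t$}\}.$$
Since $\mathbb E\Pi_1\le V(s_P)$ and $\mathbb E\Pi_2\ge V(s_J)$, the first inequality follows.

For the second, start game 1 from $s_D$ and exchange the parties' roles. The exception is now made at the first juror with $c_i\le t$ whom $D$ challenges in game 2. Unless at least $\delta$ draws exceed $t$, we get $\Pi_1\le t\Pi_2$. ∎

**Lemma 2.** *For every $\theta>0$ there is $K\ge2$ such that $F(\alpha)$ and $F(\beta)$ are within $\theta$ of $y$ in every state with $\kappa\ge1$ and $|s|\ge K\kappa$.*

*Proof.* Let $\vartheta=\theta/3$ and $N=|s|-1$. Choose $t_0>0$ with $1-F(t_0)\ge e^{-\vartheta^2/2}$. All remaining draws exceed $t_0$ with probability $(1-F(t_0))^N$. So, for large $K$,
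$$V(s_J)\ge t_0^{\kappa}e^{-\vartheta^2N/2}\ge e^{-\vartheta^2N}.$$
If $\pi/N>\vartheta$, choose $t$ with $F(t)=\pi/N-\vartheta$. Lemma 1 and Hoeffding's inequality give $\alpha\ge t-e^{-\vartheta^2N}$. By uniform continuity, $F(\alpha)\ge\pi/N-2\vartheta$ for large $K$. This is trivial if $\pi/N\le\vartheta$.

Likewise, $F(\beta)\le1-\delta/N+2\vartheta$. Finally, $\pi/N\ge y$ and $1-\delta/N\le y+1/K$. ∎

**Lemma 3.** *For every $\theta\in(0,1)$ there is $K$, depending only on $F$ and $\theta$, with the following property. If jurors independently have some trait with probability $q$, then for $1\le x\le j$, REP seats at least $x$ jurors with the trait with probability at least $(1-\theta)^nq^{Kx}$.*

*Proof.* By Lemma 2, choose $K\ge2$ so that $\sigma\le\theta$ whenever $|s|\ge K\kappa$. Every play visits a state with $\kappa=x$. From there, with probability at least $(1-\theta)^n$, no juror is seated until $|s|<Kx$. With conditional probability at least $q^{Kx}$, all remaining draws then have the trait. ∎

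#### Recursions for the thresholds

Set $F=1$ on $[1,\infty)$ and define $m(a,b)=a+\int_a^b(1-F)$. Its partial derivatives are $F(a)$ and $1-F(b)$, and it equals $\mathbb E[C]_a^b$ when $a\le b$. For $0<a\le b\le\infty$, define weights that sum to one:
$$w_P(a,b)=\frac{aF(a)}{m(a,b)},\qquad w_J(a,b)=\frac{\int_a^bu\,dF(u)}{m(a,b)},\qquad w_D=1-w_P-w_J.$$
For finite $b$, $w_D=b(1-F(b))/m(a,b)$.

For $\lambda\in[1,\infty]$ and $b\in(0,1]$, let
$$\Phi_\lambda(a_P,a_J,a_D)=\frac{a_J\,m(a_P,\lambda a_D)}{m(a_J,\lambda a_J)},\qquad\Psi_b(R_P,R_J,R_D)=\frac{\mathbb E[R_JC]_b^{bR_D}}{m(b/R_P,b)},$$
where $a_P\ge0$, $a_J,a_D>0$ and each $R_i\ge1$. Both functions are nondecreasing in each argument. For $a_J$, this follows from $m(a,\lambda a)/a=\mathbb E[C/a]_1^\lambda$.

Subscripts on $\alpha,\beta,\rho$ denote evaluation at $s_P,s_J,s_D$.

**Lemma 4.** *Let $\kappa,\pi\ge1$.*

*(i) For some $\lambda\in[1,\infty]$, $\alpha(s)=\Phi_\lambda(\alpha_P,\alpha_J,\alpha_D)$. Here $\alpha(0,0,\pi)=1$, and any other undefined argument may be given any positive value.*

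*(ii) With $b=\beta_P$, $\rho(s)=\Psi_b(\rho_P,\rho_J,\rho_D)$. Here $\rho=1$ at states with no seats left, and $\rho=\infty$ at other states where $P$ has no challenges. If $\delta=0$, $\rho_D$ may be any number at least $\rho_J$.*

*Proof.* Suppose $\delta\ge1$. The definitions in (2) give $\beta_P=\alpha_D\rho_J$.

If $\kappa\ge2$, expanding $V(s_P)$ and $V(s_J)$ by (2) gives $\alpha(s)=\alpha_Jm(\alpha_P,\beta_P)/m(\alpha_J,\beta_J)$. This is (i) with $\lambda=\rho_J$. If $\kappa=1$, then $\alpha(s)=m(\alpha_P,\alpha_D)$, which is (i) with $\lambda=1$.

Expanding $\rho(s)=V(s_D)/V(s_P)$ gives
$$\rho(s)=\frac{\rho_J\,m(\alpha_D,\beta_D)}{m(\alpha_P,\beta_P)}=\frac{\rho_J\,m(b/\rho_J,\,b\rho_D/\rho_J)}{m(b/\rho_P,\,b)},$$
which is (ii).

If $\delta=0$, then $1/\rho(s)=\alpha(s)=\alpha_Jm(\alpha_P,1)/m(\alpha_J,1)$. This gives (i) with $\lambda=\infty$ and (ii) with $b=1$. ∎

We use two expansions, with sums taken over $i\in\{P,J,D\}$. First,
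$$\Phi_\lambda(a+h_P,a+h_J,a+h_D)=a+\sum w_i(a,\lambda a)h_i+o(\max|h_i|).\tag{A.1}$$
This holds uniformly in $\lambda$ and in $a$ in compact subsets of $(0,1]$. Indeed, $\Phi$ is continuously differentiable and does not depend on $\lambda$ once $\lambda$ is large. Second, if $f$ is continuous on $(0,1)$,
$$\log\Psi_b(e^{\psi+h_P},e^{\psi+h_J},e^{\psi+h_D})=\psi+\sum w_i(be^{-\psi},b)h_i+O(\max h_i^2).\tag{A.2}$$
This holds uniformly for $b$ and $be^{-\psi}$ in compact subsets of $(0,1)$.

In both expansions, the $P$ and $D$ coefficients come from the derivatives of $m$. The three coefficients sum to one because $\Phi_\lambda(a,a,a)=a$ and $\Psi_b(R,R,R)=R$.

#### The rates at which challenges and seats are used

In Lemmas 5 and 6, $f$ is positive and locally Lipschitz on $(0,1)$, $Y=[y_1,y_2]\subset(0,1)$, and the conclusions concern states with $\kappa\ge1$.

**Lemma 5.** *(a) There is $L$ such that, for every $\zeta>0$, all states with $y\in Y$ and $|s|$ sufficiently large satisfy*
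$$y+z/L-\zeta\le F(\alpha)\le y+Lz+\zeta.$$
*(b) For every $t\in(0,1)$ and $\zeta>0$, all states with $y\le tF(t)/2$ and $|s|$ sufficiently large satisfy $\alpha\le t+\zeta$.*

*Proof.* Let $T$ be the set of $t$ with $F(t)\in[y_1/2,(1+y_2)/2]$. Choose $a_0$ with $F(2a_0)=y_1/4$, and $a_1<1$ with $a_1F(a_1)\ge(1+y_2)/2$. Consider the ratio
$$\frac{F(a)-w_P(a,b)}{w_J(a,b)}=\frac{F(a)\int_a^b(1-F)}{\int_a^buf(u)\,du}.$$
It extends to a positive continuous function on $\{a_0\le a\le a_1,\ a\le b\le1\}$ and is constant in $b\ge1$. Choose $L\ge4/y_1$ so that it lies in $[1/L,L]$. For $t\in T$ and all $b\ge a$, we then have
$$w_P+Lw_J\ge F(t)\quad(t\le a\le1),\qquad w_P+w_J/L\le F(t)\quad(0<a\le t).\tag{A.3}$$
For $a$ outside $[a_0,a_1]$, these follow from $aF(a)\le w_P\le F(a)$.

*Upper bound.* Fix a small $\zeta>0$ and $t\in T$. Let
$$\ell(s)=\pi+L\kappa-(F(t)-\zeta)|s|,\qquad A(s)=t+e^{\gamma\ell(s)},\qquad\ell_i=\ell(s)-\ell(s_i).$$
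We claim that $\alpha\le A$ for small $\gamma>0$, uniformly in $t\in T$. The inequality holds when $\pi=0$, and at the states $(0,0,\pi)$, where $\ell\ge0$.

Take a violating state with $\kappa,\pi\ge1$ and least $|s|$. Then $A(s)\in(t,1)$. Lemma 4, monotonicity and (A.1) give
$$\alpha(s)\le A(s)-\gamma e^{\gamma\ell(s)}\Big(\sum w_i\ell_i+o(1)\Big),$$
where $o(1)\to0$ uniformly as $\gamma\to0$. By (A.3), $\sum w_i\ell_i=w_P+Lw_J-F(t)+\zeta\ge\zeta$. This contradicts $\alpha(s)>A(s)$.

Now choose $t$ with $F(t)=y+Lz+2\zeta$. Then $\alpha\le t+e^{-\gamma\zeta|s|}$, so $F(\alpha)\le y+Lz+3\zeta$ for large $|s|$. If no such $t$ lies in $T$, then $Lz\ge(1-y_2)/4$, and the bound is trivial after enlarging $L$.

Part (b) follows from the same argument with $\ell(s)=\pi-\frac34tF(t)|s|$, because $w_P\ge tF(t)$ for $t\le a\le1$.

*Lower bound.* Now let
$$\ell(s)=(F(t)+\zeta)|s|-\pi-\kappa/L,\qquad A(s)=t-e^{\gamma\ell(s)}.$$
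We claim that $\alpha\ge A$ for small $\gamma$. This holds at $(0,0,\pi)$. It also holds when $\pi=0$, since then $\ell\ge0$. Take a violating state with least $|s|$, so that $A(s)\in(0,t)$.

If $A(s)\ge a_0$, then (A.1) and (A.3) give
$$\alpha(s)\ge A(s)+\gamma e^{\gamma\ell(s)}(\zeta+o(1)),\tag{A.4}$$
a contradiction.

If $A(s)<a_0$, write $A_i=A(s_i)$. For small $\gamma$, we have $A_P\le A_J\le A_D$ and $0<A_J\le2a_0$. Since $m(A_J,\lambda A_J)\ge A_J$,
$$\alpha(s)\ge\Phi_\lambda(A_P^+,A_J,A_J)\ge F(A_J)A_P+(1-F(A_J))A_J.$$
Moreover,
$$F(A_J)\ell_P+(1-F(A_J))\ell_J\ge F(t)+\zeta-y_1/4-1/L\ge\zeta.$$
So (A.4) holds again, and the claim follows.

Finally, choose $t\in T$ with $F(t)=y+z/L-2\zeta$. Then $F(\alpha)\ge y+z/L-3\zeta$ for large $|s|$. ∎

The next lemma shows that, to first order in $z$, seats are filled no faster than proportionally. It is essential that the coefficient of $z$ equals one.

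**Lemma 6.** *There is $L$ such that, for every $\zeta>0$, all states with $y\in Y$ and $|s|$ sufficiently large satisfy $\sigma\le z+Lz^2+\zeta$.*

*Proof.* Fix $y_0\in Y$, and let $c_0=F^{-1}(y_0)$ and $g=c_0f(c_0)$. Implied constants depend only on $F$ and $Y$. Define
$$v(s)=z+(y-y_0)^2+\zeta+\sqrt{N/|s|},\qquad\psi(s)=\frac{v+Kv^2}{g}.$$

The constants are chosen in the following order, uniformly in $y_0$.

1. Choose a small $\psi_0>0$.
2. By Lemma 2, choose $v_0\le\psi_0$ so that, whenever $\kappa\ge1$ and $v\le2v_0$, we have $\delta\ge1$, $\log\rho\le\psi_0$, and $y$ in a fixed compact subinterval of $(0,1)$.
3. Choose a large $K\ge1$ with $Kv_0^2\ge g\psi_0$.
4. Given $\zeta\le v_0/2$, choose a large $N$.

We claim that $\log\rho\le\psi$ in every state with $v\le2v_0$. This is immediate if $\kappa=0$ or $v\ge v_0$. Otherwise, take a violating state with least $|s|$, and write $v,\psi$ for the values there. Then $v<v_0$, $\psi<\psi_0$ and $|s|\ge N$. For large $N$, all three successors have $v(s_i)\le2v_0$, so they satisfy the claim.

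Let $b=\beta_P$ and $a=be^{-\psi}$. Lemma 5(a), applied on the interval in step 2, gives $F(\alpha_P)=y+O(v)$. We also have $v=O(\psi)$ and $\log\rho_P\le\psi(s_P)\le2\psi$. Hence $F(a)$ and $F(b)$ both equal $y+O(\psi)$. For small $\psi_0$, the points $a$ and $b$ lie in a fixed compact subset of $(0,1)$. Since $a\le m(a,b)\le b$ and $f$ is Lipschitz there,
$$w_P(a,b)=y+O(\psi),$$
$$w_J(a,b)=\int_a^b\frac{u}{m(a,b)}\,uf(u)\,\frac{du}u=v+Kv^2+O(|y-y_0|\psi+\psi^2).$$
Consequently,
$$\begin{aligned}|s|\sum w_i\big(v(s_i)-v\big)&=z-w_J+2(y-y_0)(y-w_P)+\tfrac12\sqrt{N/|s|}+O(1/|s|)\\&\le-\zeta-Kv^2-(y-y_0)^2+O(|y-y_0|\psi+\psi^2)+O(1/|s|)\\&\le-\zeta-Kv^2+M\psi^2+O(1/|s|),\end{aligned}$$
where $M$ depends only on $F$ and $Y$.

If $Kv\le1$, then $\psi^2\le4v^2/g^2$. If $Kv>1$, then $\psi^2\le2\psi_0Kv^2/g$. So $M\psi^2\le Kv^2$ provided $\psi_0\le g/(2M)$ and $K\ge4M/g^2$. For large $N$, the displayed expression is then at most $-\zeta/2$.

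We have
$$\psi(s_i)-\psi=g^{-1}(1+2Kv)(v(s_i)-v)+O(K/|s|^2).$$
Lemma 4(ii), monotonicity and (A.2) therefore give
$$\log\rho(s)\le\psi-\frac{\zeta}{2g|s|}+O(K^2/|s|^2)<\psi$$
for large $N$. This contradiction proves the claim.

Now take a state with $y\in Y$, $z\le v_0$ and $|s|\ge N/\zeta^2$, and set $y_0=y$. Then $v\le z+2\zeta\le 2v_0$. By Lemma 5(a) and the claim, $\alpha$ and $\beta$ are within $O(\psi)$ of $c_0$. They lie in a fixed compact subset of $(0,1)$ because $\log\rho\le\psi_0$. Hence
$$\sigma=\int_\alpha^\beta uf(u)\,\frac{du}u\le\psi\,(g+O(\psi))\le v+O(K^2v^2)\le z+O(K^2z^2)+O(K^2\zeta).$$
The constant $K$ does not depend on $\zeta$, so the lemma follows for $z\le v_0$. For $z>v_0$, it suffices to take $L\ge v_0^{-2}$. ∎

### A.2 Proof of Proposition 1

**Part (a).** Let $q=F(c)$. The Chernoff bound applied to (1) gives $\mathbb T_{STR}(x;c)\le e^{-nI}$, and Pinsker's inequality gives $I\ge2\varepsilon^2$. Also,
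$$I\ge(p/n)\log(1/q)-\log2\ge\varepsilon\log(1/q)-1.$$
Hence $\log(1/q)\le(I+1)/\varepsilon\le2I/\varepsilon^3$.

Apply Lemma 3 with $1-\theta=e^{-\varepsilon^3}$, and let $\eta=\varepsilon^4/(4K)$. For $x\le\eta n$,
$$-\log\mathbb T_{REP}(x;c)\le\varepsilon^3n+Kx\log(1/q)\le\tfrac12\varepsilon nI+\tfrac12\varepsilon nI.$$
Lemma 3 holds for any trait, so the same proof gives the version for jurors above $c$.

**Part (b).** Reduce $\eta$ so that $\eta\le\varepsilon/2$ and part (a) holds with $\varepsilon/2$ for both tails. Then $0<1-F(c)\le d/n-\varepsilon/2$. So *STR* is strictly less likely than *REP* to seat at least $j-x+1$ jurors above $c$. This event is the complement of seating at least $x$ jurors with $c_i\le c$. ∎

### A.3 Proof of Proposition 2

**Part (a).** It suffices to treat $F(c)=\varepsilon$. Choose $t$ with $F(t)=\varepsilon/3$. Let $y_*=tF(t)/4$ and $Y=[y_*/2,1-\varepsilon/2]$, and take $L$ valid in both Lemmas 5 and 6.

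Consider three running counts: challenges by $P$, seated jurors, and seated extreme jurors. Call a play *$\theta$-regular* if each count always stays within $\theta n$ of the sum of its one-step conditional probabilities. By the maximal Azuma inequality, a play is $\theta$-regular with probability at least $1-6e^{-\theta^2n/2}$.

It is enough to find $\theta\in(0,1)$ such that, for $n\ge1/\theta$, every $\theta$-regular play seats at least $\theta n$ extreme jurors. We can then take $\eta=\theta^2/4$ and $n_0$ large.

Suppose there is no such $\theta$. Then there is a sequence of $\theta$-regular plays, with $n\to\infty$, $j\ge\varepsilon n$ and $\theta\to0$, that seat $o(n)$ extreme jurors. For $u\in[0,1]$, record $\kappa/n$ and $\pi/n$ after $\lfloor(1-u)n\rfloor$ rounds, keeping them constant once the jury is full. Along a subsequence, these converge uniformly to nondecreasing Lipschitz functions $\bar\kappa(u)$ and $\bar\pi(u)$. We have $\bar\kappa(1)\ge\varepsilon$ and $\bar\kappa(0)=0$.

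Let $(u_0,1]$ be the interval on which $\bar\kappa>0$. On it, put $y=\bar\pi/u$, $z=\bar\kappa/u$ and $\tau=-\log u$. Almost everywhere that $y$ is interior to $Y$, regularity and Lemmas 5 and 6 give $\bar\pi'\ge y+z/L$ and $\bar\kappa'\le z+Lz^2$. Equivalently,
$$\frac{dy}{d\tau}\le-\frac zL,\qquad\frac{dz}{d\tau}\ge-Lz^2.$$

Initially $y\le1-\varepsilon$ and $z\ge\varepsilon$. As long as $y>y_*$, it follows that $y$ decreases and $\log z-L^2y$ does not decrease. Hence $z\ge\varepsilon e^{-L^2}$, and $y$ falls at a rate bounded away from zero. So $y\le y_*$ at some $u_1>u_0$. The first differential inequality keeps $y\le y_*$ throughout $(u_0,u_1]$.

Fix $u'\in(u_0,u_1)$. For large $n$, Lemma 5(b) gives $F(\alpha)\le\varepsilon/2$ in every round corresponding to $[u',u_1]$. In each such round, an extreme juror is seated with probability
$$\min\{F(\beta),\varepsilon\}-F(\alpha)\ge\varepsilon\sigma/2.$$
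By regularity, the play seats at least $\frac\varepsilon2(\bar\kappa(u_1)-\bar\kappa(u'))n-o(n)$ extreme jurors. For $u'$ close to $u_0$, the coefficient of $n$ is positive. This is a contradiction.

**Part (b).** If $F(c)\le\varepsilon/2$, apply Proposition 1(a) with $\varepsilon/2$. Otherwise, part (a) with $\varepsilon/2$ gives $\eta_1>0$ such that $1-\mathbb T_{REP}(x;c)\le e^{-\eta_1n}$ for $x\le\eta_1n$ and large $n$. For $F(c)\le p/n+\eta$,
$$1-\mathbb T_{STR}(x;c)\ge\mathbb P[Bi(n,p/n+\eta)=p]\ge\frac{e^{-nI(p/n,\,p/n+\eta)}}{n+1}.$$
Since $p/n\in[\varepsilon,1-\varepsilon]$, the right side exceeds $e^{-\eta_1n}$ for small $\eta$ and large $n$. ∎

### A.4 Proof of Proposition 3

We first show, by induction on $|s|$, that
$$\rho(s)\le R(\kappa,\pi):=1+2\Lambda\kappa/\pi\qquad(\pi\ge1).\tag{A.5}$$
The case $\kappa=0$ is trivial. Write $R=R(\kappa,\pi)$, $R_J=R(\kappa-1,\pi)$ and $R_P=R(\kappa,\pi-1)$, with $R_P=\infty$ if $\pi=1$. By Lemma 4(ii), it suffices to show that $\Psi_b(R_P,R_J,R)\le R$ for $b\in(0,1]$. This means $\mathbb EG(C)\ge0$, where
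$$G(u)=R\,[u]_{b/R_P}^b-[R_Ju]_b^{bR}.$$

For $u\le b/R$, we have $G\ge-b(1-R/R_P)$. For $u\ge b$, we have $G\ge0$. On $[b/R,b]$, the function $G(u)=\min\{Ru-b,(R-R_J)u\}$ is concave, with endpoint values $0$ and $(R-R_J)b$. Therefore
$$\mathbb EG(C)\ge\frac{f_0b^2}{2R}\Big[(R-1)(R-R_J)-2\Lambda\Big(1-\frac R{R_P}\Big)\Big].$$
The bracket is nonnegative because
$$(R-1)(R-R_J)=\frac{4\Lambda^2\kappa}{\pi^2},\qquad1-\frac R{R_P}=\frac{2\Lambda\kappa}{\pi(\pi-1+2\Lambda\kappa)}\le\frac{2\Lambda\kappa}{\pi^2}.$$
This proves (A.5). It follows that $\sigma/F(\alpha)\le\Lambda(\rho-1)\le k\kappa/\pi$.

Ignore the rounds in which $D$ challenges. In each remaining round, $\kappa$ or $\pi$ falls by one, and $\kappa$ falls with conditional probability at most $k\kappa/(k\kappa+\pi)$. Compare this process with the chain in which that probability is exact. Both have the same value of $\kappa+\pi$ at each step. Coupling their moves whenever their states coincide keeps the true $\kappa$ at least as large as the comparison $\kappa$. So the number of empty seats when $P$ runs out of challenges is stochastically at least as large as in the comparison chain. This number is taken to be zero if the jury fills first.

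The comparison chain is generated by independent exponential clocks, $j$ of rate $k$ and $p$ of rate $1$. If the last rate-$1$ clock rings at time $S$, then $U=e^{-S}\sim Beta(1,p)$. Given $U$, the number of empty seats is $Bi(j,U^k)$.

Once $\pi=0$, each seated juror is distributed as $C$ conditional on $C\le\beta$. She is therefore extreme with conditional probability at least $q=F(c)$. Thus
$$\mathbb T_{REP}(x;c)\ge\mathbb P[Bi(j,qU^k)\ge x]\ge q^x\,\mathbb EU^{kx}=q^x/B.$$

The first condition for (3) follows from $\mathbb T_{STR}(x;c)\le\binom n{p+x}q^{p+x}$.

Under the second condition, $nq\le p$. For $i\ge p$, the probabilities that $Bi(n,q)$ equals $i+1$ and $i$ have ratio at most $nq/(p+1)$. Combining this with the Chernoff bound and $nI(p/n,q)\ge(p-nq)^2/(2p)$ gives
$$\mathbb T_{STR}(x;c)\le\Big(\frac{nq}{p+1}\Big)^xe^{-(p-nq)^2/(2p)}\le\Big(\frac{nq}{p+1}\Big)^xn^{-kx}.$$
Since $B\le\prod_{i=1}^p(1+1/i)^{kx}=(p+1)^{kx}$,
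$$\frac{\mathbb T_{STR}(x;c)}{\mathbb T_{REP}(x;c)}\le\Big(\frac{p+1}n\Big)^{(k-1)x}<1.\qquad∎$$

### A.5 Proof of Proposition 4

The recursion (2) also applies to discrete distributions. Let $C$ take the values $h/2$, $h$ and $1$ with probabilities $q$, $1-q-\omega$ and $\omega$, where $h=\omega^{1+1/(2j)}$. We let $\omega\to0$.

The mean $\mu$ of $C$ lies in $[\omega,2\omega]$, and $\mu^\kappa\le V(\kappa,0,\pi)\le\binom{\kappa+\pi}\kappa\mu^\kappa$. Hence, for $1\le\kappa\le j$,
$$V(\kappa,0,\pi)/h^\kappa\to\infty,\qquad\omega V(\kappa,0,\pi)/h^\kappa\to0.\tag{A.6}$$

Let $W$ be the value function when jurors take the values $1/2$ and $1$ with probabilities $q$ and $1-q$. For $\delta\ge1$, induction on (2) shows that
$$V(\kappa,\delta,\pi)/h^\kappa\to W(\kappa,\delta-1,\pi).$$
Indeed, the atom at $1$ contributes $\omega V(s_D)/h^\kappa\to0$. When $\delta=1$, the upper truncation of the other two atoms disappears by (A.6).

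In the two-point game, either party can challenge its unfavorable type for as long as it has challenges. The two resulting guarantees coincide, so
$$W(\kappa,\delta,\pi)=\mathbb E\,2^{-\min\{\kappa,(X-\pi)^+\}},\qquad X\sim Bi(\kappa+\delta+\pi,q).$$

For $\kappa,\delta,\pi\ge1$, the limit of $\alpha/h$ is $W(\kappa,\delta-1,\pi-1)/W(\kappa-1,\delta-1,\pi)$. Both expectations involve $X\sim Bi(\kappa+\delta+\pi-2,q)$. The ratio of their integrands is $1$ when $X<\pi$ and $1/2$ otherwise, and both events have positive probability. So $h/2<\alpha<h$ for small $\omega$. By (A.6), we also have $\beta>h$ whenever $\delta=1$.

Induction on (2) shows that values are continuous under weak convergence of $F$. These finitely many strict inequalities therefore persist for a sufficiently close distribution with a smooth positive density. Choose $c$ with $F(c)=q$. With probability arbitrarily close to one, each panel member is then either near $h/2$ and at most $c$, or near $h$ and above $c$.

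On such panels, $D$ never uses his last challenge, so at most $n-1$ jurors are presented. Also, $P$ challenges every extreme juror for as long as he can, and challenges no one else. Hence
$$\mathbb T_{REP}(x;c)\le\mathbb P[Bi(n-1,q)\ge p+x]+o(1).$$
For small $\omega$ and a close enough approximation, this is strictly below (1) for every $1\le x\le j$. ∎

### A.6 Proof of Proposition 5

Every minority juror has $c_i\le\bar c$. So (1) and Hoeffding's inequality give $\mathbb A_{STR}(x)\le\mathbb T_{STR}(x;\bar c)\le e^{-2\varepsilon^2n}$.

Apply Lemma 3 to minority membership with $1-\theta=e^{-\varepsilon^2/2}$. Choose $\eta$ with $K\eta\log(1/r)\le\varepsilon^2/2$. Then $\mathbb A_{REP}(x)\ge e^{-\varepsilon^2n}$. ∎
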